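\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=false,pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand*{\trans}{^{\top}}
\newcommand*{\pinv}{^{\dagger}}
\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\normF}[1]{\lVert#1\rVert_{\mathsf F}}
\newcommand*{\uw}{\bm u}
\newcommand*{\uh}{\bm u_{h}}
\newcommand*{\epsM}{\varepsilon_{\mathrm M}}
\newcommand*{\epsSVD}{\varepsilon_{\mathrm{SVD}}}
\newcommand*{\R}{\mathbb R}

\title{Mixed precision reduction of tall-and-skinny matrices\\
with entrywise error bounds and one synchronization}
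\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm that reduces a full-rank \(m\times n\) matrix \(A\) to a matrix with at most \(15n\) rows, using one global synchronization with messages of \(O(n^2)\) numbers.
It keeps a few rows unchanged and forms the Gram matrix of the others at a higher precision \(\uh\).
Every singular value changes by a relative amount \(O(mn^2)\uh\chi^2(A)\), provided that \(n^8\uh\chi^2(A)\) and \(mn\uh\) are sufficiently small.
Here \(\chi(A)\) is a condition number that is small whenever the entries of \(A\) determine its singular values to high relative accuracy, whatever the scaling or sparsity of \(A\).
Suppose only that the zero pattern of \(A\) allows full rank.
Then a random perturbation at the working precision \(\uw\) makes the reduction entrywise stable in the mixed forward--backward sense, with high probability, if \(\uh\leq\uw^3/\operatorname{poly}(m,n)\).
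Under worst-case rounding, no fixed precision gives these guarantees to a method that communicates only Gram matrices or triangular factors.
The remaining small SVD needs no communication, although it may need further precision.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Let \(A\in\R^{m\times n}\), with \(m\gg n\), have full column rank, and let its rows be distributed among \(p\) processes.
We consider the thin singular value decomposition (SVD)
\begin{equation} \label{prob:svd}
    A = U\Sigma V\trans,
\end{equation}
where \(U\in\R^{m\times n}\) and \(V\in\R^{n\times n}\) have orthonormal columns and \(\Sigma\) is diagonal.
The usual approach first reduces \(A\) to a small matrix with the same singular values and right singular vectors.
This reduction accounts for all of the communication, and accuracy lost in it cannot be recovered from the small matrix.

Two standard reductions need only one global synchronization.
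Tall-and-skinny QR (TSQR) merges triangular factors along a tree~\cite{DGHL2012} and is columnwise backward stable~\cite{MYZ2012}.
The other sums local Gram matrices.
Following the mixed precision Cholesky QR algorithm of~\cite{YTD2015}, Carson, Ma, and Shao~\cite{CMS2026} form the Gram matrix at a higher precision \(\uh\).
Up to dimensional factors, they obtain singular values with relative errors \(\uw+\uh\kappa^2(B)\), where \(A=BD\), the matrix \(D\) is diagonal, and \(B\) has unit columns.
Shifted and preconditioned variants of Cholesky QR~\cite{BMM2026,FKNYY2020,GCI2026,LF2026} tolerate larger condition numbers than the basic method, but their guarantees are also normwise.

A small \(\kappa(B)\)~\cite{DV1992} is only one of many reasons why the entries of a matrix may determine its singular values to high relative accuracy.
Others are row scaling, two-sided scaling, and sparsity or sign patterns~\cite{DGESVD1999,DK1990,D2020}.
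For example, a row of ones stacked on \(\zeta I\) determines its singular values accurately for every \(\zeta>0\), although \(\kappa(B)\to\infty\) as \(\zeta\to0\).
The established methods for such matrices rely on special structure or on global pivoting~\cite{CH1998,DGESVD1999}, and global pivoting synchronizes once per column.
This raises the question of whether a reduction as cheap as the Gram matrix can preserve the singular values whenever the entries determine them.

We show that it can, up to polynomial factors in the error bounds.
Let \(\vol(A)=\sigma_1(A)\cdots\sigma_n(A)\), and define \(\chi(A)\) as the smallest \(\chi>0\) such that
\begin{equation} \label{eq:chi}
    \abs{\Delta A}\leq\abs{A}/\chi
    \quad\Longrightarrow\quad
    \vol(A+\Delta A)\leq 2\vol(A).
\end{equation}
Some entrywise perturbation of relative size \(1/\chi(A)\) changes a singular value by a relative amount larger than \(1/(2n)\).
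A moderate \(\chi(A)\) is therefore necessary for the singular values to be well determined.
Our results are the following.
\begin{enumerate}
    \item If \(n^8\uh\chi^2(A)\) and \(mn\uh\) are sufficiently small, a deterministic algorithm computes a matrix \(S\) with at most \(15n\) rows such that
    \[
        A\trans A\preceq S\trans S\preceq\bigl(1+O(mn^2)\uh\chi^2(A)\bigr)A\trans A
    \]
    (Theorem~\ref{thm:main}).
    Thus \(\chi(A)\) takes the place of \(\kappa(B)\) in the bound of~\cite{CMS2026}.
    The algorithm uses one all-reduce with \(O(n^2)\) numbers per message.
    For large \(m/p\), its leading arithmetic cost is that of the Gram matrix.
    \item If the zero pattern of \(A\) allows full column rank and \(\uh\leq\uw^3/\operatorname{poly}(m,n)\), a random perturbation removes the assumption on \(\chi(A)\).
    With high probability, the singular values of \(S\) then agree to relative accuracy \(\uw\) with those of a single matrix \(A+\Delta A\) with \(\abs{\Delta A}\leq\uw\abs{A}\) (Theorem~\ref{thm:backward}).
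    \item Under worst-case rounding, neither guarantee holds at any fixed precision if a block of rows is replaced by its Gram matrix or by a triangular factor, with any pivoting (Theorem~\ref{thm:lower}).
\end{enumerate}
These results concern the reduction.
An accurate SVD of \(S\) yields an accurate SVD~\eqref{prob:svd} without further communication.
We treat the SVD of \(S\) as a local subproblem, which may require more precision (Remark~\ref{remark:small}).

The starting point is that a matrix with small \(\chi(A)\) has fewer than \(2n\) rows that cannot safely enter a Gram matrix.
The difficulty is that a process must retain these rows without seeing the rest of \(A\), while its own rows may be arbitrarily ill conditioned.

Several ingredients come from earlier work.
Keeping exceptional rows out of the normal equations is classical in least squares~\cite{B1996}.
Maalouf, Jubran, and Feldman~\cite{MJF2019} preserve \(A\trans A\) in exact arithmetic with \(n^2+1\) weighted rows, and they study the rounding errors experimentally.
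Cohen et al.~\cite{CLMMPS2015} prove that reweighting \(O(n)\) rows can make all leverage scores small.
Their weights arise as a limit in exact arithmetic.
We compute a regularized version of these weights by combining assignment scaling~\cite{ON1996} with a contraction like the one used for Lewis weights~\cite{CP2015}.
The new steps are a lower bound on the weights, which makes the iteration count independent of the data, and a proof that the weights certify a property of the whole matrix.
The latter uses a theorem of Rump~\cite{R1999}.

Section~\ref{sec:algorithm} describes the algorithm, Section~\ref{sec:accuracy} contains the error analysis, and Section~\ref{sec:cost} counts arithmetic and communication.

Throughout, \(\norm{\cdot}\) and \(\normF{\cdot}\) are the spectral and Frobenius norms, \(\rho(\cdot)\) is the spectral radius, and \(\preceq\) is the positive semidefinite order.
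Absolute values and the relation \(\leq\) act entrywise.
The matrix \(A_H\) consists of the rows of \(A\) indexed by \(H\), and \([X;Y]\) is \(X\) stacked on \(Y\).
We use the standard model of floating-point arithmetic without overflow or underflow, with unit roundoffs \(\uh\leq\uw\), and we put \(\gamma_k=k\uh/(1-k\uh)\).
A hat marks a computed quantity.
The notation \(O(\cdot)\) hides absolute constants only.

\section{Mixed precision reduction algorithm}
\label{sec:algorithm}
A set of rows is represented by a pair \((H,G)\).
Here \(H\) consists of at most \(14n\) of the rows, stored unchanged with their indices, and \(G\) is the Gram matrix of the others.
Two pairs \((H_1,G_1)\) and \((H_2,G_2)\) are \emph{merged} in two steps:
\begin{enumerate}
    \item If \(H_1\cup H_2\) has more than \(14n\) rows, apply Algorithm~\ref{alg:select}, which keeps at most \(14n\) of them and \emph{releases} the rest.
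    \item Add the Gram matrix of the released rows to \(G_1+G_2\) at precision \(\uh\).
\end{enumerate}
Algorithm~\ref{alg:main} uses this operation in place of the sum of Gram matrices in~\cite{CMS2026}.
Its first line sends most rows directly to the Gram matrix by comparisons alone.
The diagonal shift in Line~\ref{line:chol} prevents breakdown, as in~\cite{FKNYY2020}.

\begin{algorithm}[!tb]
\caption{Mixed precision reduction and thin SVD}
\label{alg:main}
\begin{algorithmic}[1]
    \REQUIRE A matrix \(A\in\R^{m\times n}\), representable at precision \(\uh\) and distributed by rows, and the bound \(\epsM\) in~\eqref{eq:gram}.
    \ENSURE A matrix \(S\) with at most \(15n\) rows, and factors \(U\), \(\Sigma\), \(V\).
    \STATE On each process and for each column, mark the \(2n\) local rows whose entries in that column have the largest absolute values. Mark all local rows if there are fewer than \(2n\). \label{line:mark}
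    \STATE On each process, form the Gram matrix \(G\) of the unmarked rows at precision \(\uh\).
    \STATE On each process, merge the marked rows into \((\emptyset,G)\), up to \(14n\) rows at a time. \label{line:local}
    \STATE Merge the pairs of all processes in one all-reduce. Call the result \((H,G)\), and let \(L\) index the rows outside \(H\). \label{line:global}
    \STATE At precision \(\uh\), multiply the diagonal of \(G\) by \(1+4n\epsM\) and compute the Cholesky factor \(R\) of the result. Set \(S\gets[A_H;R]\). \label{line:chol}
    \STATE Compute the SVD \(S=[U_1;U_2]\Sigma V\trans\) locally. \label{line:svd}
    \STATE Set \(U_H\gets U_1\) and \(U_L\gets A_L(R^{-1}U_2)\) at precision \(\uh\), and round \(U\) to precision \(\uw\). \label{line:U}
\end{algorithmic}
\end{algorithm}

A zero column of \(A_L\) appears as a zero diagonal entry of \(G\).
It is omitted from the Cholesky factorization and from Line~\ref{line:U}, and it gives a zero column in the lower block of \(S\).
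This does not affect the analysis, so we write the formulas as if there were no such columns.

\subsection{Row selection used in Lines~\ref{line:local} and~\ref{line:global} of Algorithm~\ref{alg:main}}
\label{subsec:selection}
Let \(X\) consist of at most \(28n\) rows of \(A\).
The selection first scales \(X\) using only the exponents of its entries, and then reweights the rows.

\paragraph{Scaling}
Form the bipartite graph with one vertex for each row and ten copies of each column, joining row \(i\) to the copies of column \(j\) when \(x_{ij}\neq0\).
Take a maximum matching, and consider the vertices reachable by alternating paths from unmatched copies.
Every reachable row is matched to a reachable copy, and if one copy of a column is reachable, then all ten are.
Let \(I_0\) and \(J_0\) be the reachable rows and columns.
Then \(\abs{I_0}\leq10\abs{J_0}\), the columns in \(J_0\) vanish outside \(I_0\), and all copies of the other columns are matched to rows outside \(I_0\).

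Delete the rows \(I_0\) and the columns \(J_0\).
Assign ten rows to each remaining column, using each row at most once, so as to maximize the sum of the assigned exponents \(e_{ij}=\lceil\log_2\abs{x_{ij}}\rceil\).
The Hungarian method also returns integers \(\alpha_i\geq0\) and \(\beta_j\) such that \(e_{ij}\leq\alpha_i+\beta_j\), with equality for assigned pairs and with \(\alpha_i=0\) for unassigned rows.
The copies of column \(j\) share the value \(\beta_j=\max_i(e_{ij}-\alpha_i)\).
Define \(C\) by \(c_{ij}=2^{-\alpha_i-\beta_j}x_{ij}\).
Then
\begin{equation} \label{eq:scaled}
    \abs{c_{ij}}\leq1\ \text{for all \(i\), \(j\)},
    \qquad
    \abs{c_{ij}}>\tfrac12\ \text{if row \(i\) is assigned to column \(j\)}.
\end{equation}

\paragraph{Reweighting}
Put \(\tau=\sqrt{\uh}\).
For any matrix \(C\) and nonnegative row weights \(w\), define
\begin{equation} \label{eq:weighted}
    C[w]=\begin{bmatrix}\diag(w)\,C\\ \tau\diag(g)\end{bmatrix},
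    \qquad g_j=\max_i w_i\abs{c_{ij}}.
\end{equation}
For a row index \(i\) of \(C\), let \(\ell_i(C,w)\) be the \(i\)-th diagonal entry of the orthogonal projector onto the range of \(C[w]\).
These regularized leverage scores are invariant under column scaling, and their sum is at most \(n\).
Let \(\Omega\) be the smallest power of two with \(\Omega\geq\log_2(8n)\ln(9\sqrt n/\tau)\), and set
\begin{equation} \label{eq:Psi}
    \theta=\frac1{16\Omega},\qquad
    T=\biggl\lceil\frac{\ln(40\Omega)}{\theta}\biggr\rceil,\qquad
    \Psi(w)_i=\min\biggl\{1,\frac{w_i}{2\sqrt{\ell_i(C,w)}}\biggr\}^{1-\theta},
\end{equation}
with \(\Psi(w)_i=1\) when \(\ell_i(C,w)=0\).
To evaluate \(\sqrt{\ell_i(C,w)}\), we apply Householder QR to \(C[w]\diag(g)^{-1}\), solve a triangular system with row \(i\) of this matrix as the right-hand side, and take the norm.
The power in~\eqref{eq:Psi} is evaluated by repeated square roots and one division, and the result is capped at \(1\).
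The procedure is summarized in Algorithm~\ref{alg:select}.

\begin{algorithm}[!tb]
\caption{Row selection}
\label{alg:select}
\begin{algorithmic}[1]
    \REQUIRE A matrix \(X\) consisting of at most \(28n\) rows of \(A\).
    \ENSURE A partition of these rows into kept and released rows.
    \STATE Compute \(I_0\), the assignment, and the scaled matrix \(C\).
    \STATE Set \(w\gets(1,\dotsc,1)\), and repeat \(w\gets\Psi(w)\) at precision \(\uh\) for \(T\) steps.
    \STATE Keep the rows in \(I_0\), the assigned rows, and the rows with \(w_i<0.9\). Release the others.
\end{algorithmic}
\end{algorithm}

\section{Accuracy}
\label{sec:accuracy}
The Gram matrix produced by Line~\ref{line:global} of Algorithm~\ref{alg:main} is symmetric and satisfies
\begin{equation} \label{eq:gram}
    \hat G=A_L\trans A_L+\Delta G,\qquad
    \abs{\Delta G}\leq\epsM\abs{A_L}\trans\abs{A_L},
\end{equation}
where we take \(\epsM\geq\gamma_{n+1}\).
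The value \(\epsM=\gamma_{m+1}\) is valid for every order of summation~\cite[Section~3.5]{H2002}.

For a nonnegative diagonal \(\hat\Sigma\), we call \((\hat U,\hat\Sigma,\hat V)\) an \emph{\(\varepsilon\)-accurate SVD} of \(A\) if
\[
    A=(\hat U+\Delta U)\hat\Sigma(\hat V+\Delta V)\trans,\qquad
    \norm{\Delta U},\ \norm{\Delta V},\ \norm{\hat U\trans\hat U-I},\ \norm{\hat V\trans\hat V-I}\leq\varepsilon.
\]
For small \(\varepsilon\), this gives relative errors \(O(\varepsilon)\) in all singular values, and errors in the singular vectors that are governed by relative gaps~\cite{EI1995}.

We also use the quantities
\[
    P=AA\pinv,\qquad s_i=\norm{(I-P)e_i}=\sqrt{1-P_{ii}},\qquad t_j=\norm{A\pinv(j,:)}.
\]
The distance from column \(j\) to the span of the other columns is \(1/t_j\), and \(\abs{x_j}\leq t_j\norm{Ax}\) for every \(x\).
We call row \(i\) \emph{critical} if \(s_i<1/4\).
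Since \(\tr P=n\), there are fewer than \(16n/15\) critical rows.

\begin{remark} \label{remark:chi}
Taking \(\Delta A=A/\chi\) in~\eqref{eq:chi} shows that \(\chi(A)\geq1\).
The inequality \((1+1/(2n))^n<2\) gives the following upper bounds.
\begin{enumerate}
    \item[(a)] If \(\abs{\Delta A}\leq\eta\abs{A}\) changes each singular value by a relative amount at most \(K\eta\) whenever \(\eta\leq1/(2nK)\), then \(\chi(A)\leq2nK\).
    \item[(b)] In particular, \(\chi(A)\leq2n^{3/2}\kappa(B)\), because \(\norm{\Delta A\,A\pinv}\leq\sqrt n\,\kappa(B)\eta\).
    \item[(c)] Let \(A=D_1CD_2\) with nonsingular diagonal \(D_1\) and \(D_2\).
    Suppose that each \(n\times n\) submatrix \(C_I\) is either singular because of its zero pattern or satisfies \(\rho(\abs{C_I^{-1}}\abs{C_I})\leq K\).
    A relative perturbation of size \(\eta\) multiplies each \(\abs{\det C_I}\) by at most \((1+K\eta)^n\).
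    The Cauchy--Binet formula then gives \(\chi(A)\leq2nK\), independently of \(D_1\) and \(D_2\).
\end{enumerate}
\end{remark}

Section~\ref{subsec:main} analyzes Algorithm~\ref{alg:main} using two properties of the row selection, which are proved in Section~\ref{subsec:select}.
Sections~\ref{subsec:backward} and~\ref{subsec:lower} give the backward error result and the negative result.
The symbol \(c_0\) denotes a sufficiently large absolute constant, fixed in Section~\ref{subsec:select}.

\subsection{Accuracy of Algorithm~\ref{alg:main}}
\label{subsec:main}

\begin{theorem} \label{thm:main}
Let \(A\in\R^{m\times n}\) have full column rank, and assume that
\begin{equation} \label{eq:assump}
    c_0n^8\uh\chi^2(A)\leq1\qquad\text{and}\qquad100n\epsM\leq1.
\end{equation}
Then, for every distribution of the rows and every reduction tree, Lines~\ref{line:mark}--\ref{line:chol} of Algorithm~\ref{alg:main} run to completion.
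The computed matrix \(S=[A_H;\hat R]\) has at most \(15n\) rows and satisfies
\begin{equation} \label{eq:main}
    A\trans A\preceq S\trans S\preceq(1+\varepsilon_1)A\trans A,
    \qquad\varepsilon_1=700n^2\epsM\chi^2(A).
\end{equation}
In particular, \(\sigma_i(A)\leq\sigma_i(S)\leq(1+\varepsilon_1/2)\sigma_i(A)\) for all \(i\).

Assume in addition that \(\uh\leq\uw^2\), that Line~\ref{line:svd} returns an \(\epsSVD\)-accurate SVD of \(S\), and that \(\varepsilon_2=\varepsilon_1+\epsSVD+n\uw\leq1/10\).
Then Algorithm~\ref{alg:main} returns an \(O(\varepsilon_2)\)-accurate SVD of \(A\).
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:select} below, each call of Algorithm~\ref{alg:select} keeps at most \(14n\) rows and releases no critical row.
Write \(\chi=\chi(A)\), \(d_j=\norm{A_L(:,j)}\), and \(D_L=\diag(d_j)\).

\paragraph{Bound on the columns of \(A_L\)}
Fix \(j\), and let \(\Pi\) be the projector onto the orthogonal complement of the other columns of \(A\).
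Then \(\Pi_{ii}\geq s_i^2\), and replacing column \(j\) by a vector \(a\) multiplies \(\vol(A)\) by \(t_j\norm{\Pi a}\).
Replace each \(a_{ij}\) by \(a_{ij}(1\pm1/\chi)\), with independent random signs.
The square of the volume is multiplied on average by \(1+\chi^{-2}t_j^2\sum_ia_{ij}^2\Pi_{ii}\).
By~\eqref{eq:chi}, this average is at most \(4\).
Hence \(t_j^2\sum_ia_{ij}^2s_i^2\leq3\chi^2\), and
\begin{equation} \label{eq:noncritical}
    t_j^2\sum_{i\ \text{not critical}}a_{ij}^2\leq48\chi^2.
\end{equation}

Suppose that \(L\) contains \(k\geq1\) critical rows.
Algorithm~\ref{alg:select} released none of them, so they are all unmarked.
Take the one with the largest \(\abs{a_{ij}}\).
Its process marked \(2n\) rows whose entries in column \(j\) are at least as large in absolute value.
Since \(A\) has fewer than \(2n\) critical rows, at least \(k\) of these marked rows are not critical.
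The critical rows therefore contribute to \(d_j^2\) no more than the sum in~\eqref{eq:noncritical}.
Together with \(\abs{x_j}\leq t_j\norm{Ax}\), this gives
\begin{equation} \label{eq:DL}
    d_j^2t_j^2\leq96\chi^2\qquad\text{and}\qquad D_L^2\preceq96n\chi^2A\trans A.
\end{equation}

\paragraph{Proof of the accuracy of the reduction}
Let \(\hat G_s\) be the computed shifted matrix.
By~\eqref{eq:gram} and~\eqref{eq:assump}, allowing two further roundings on the diagonal,
\[
    \hat G_s=A_L\trans A_L+D_L(4n\epsM I+E)D_L,
    \qquad\abs{E_{jl}}\leq2.1\epsM,
    \qquad(\hat G_s)_{jj}\leq1.07d_j^2.
\]
After scaling \(\hat G_s\) to unit diagonal, its smallest eigenvalue is at least \(1.9n\epsM/1.07\), which exceeds \(n\gamma_{n+1}/(1-\gamma_{n+1})\).
This is the condition under which the Cholesky factorization succeeds~\cite[Theorem~10.7]{H2002}.
By~\cite[Theorem~10.5]{H2002},
\[
    \abs{\hat R\trans\hat R-\hat G_s}_{jl}
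    \leq\frac{\gamma_{n+1}}{1-\gamma_{n+1}}\sqrt{(\hat G_s)_{jj}(\hat G_s)_{ll}}
    \leq1.1\epsM d_jd_l.
\]
After scaling by \(D_L^{-1}\) on both sides, the two errors have total norm at most \(3.2n\epsM\).
Consequently,
\begin{equation} \label{eq:sandwich}
    0.8n\epsM D_L^2\preceq\hat R\trans\hat R-A_L\trans A_L\preceq7.2n\epsM D_L^2.
\end{equation}
The middle term equals \(S\trans S-A\trans A\), so~\eqref{eq:DL} yields~\eqref{eq:main}.

\paragraph{Proof of the accuracy of the SVD}
Order the rows so that \(H\) comes first, and let \(Q=\diag(I,A_L\hat R^{-1})\).
Then \(A=QS\), and \(\norm{Q}\leq1\) by~\eqref{eq:sandwich}.
By assumption, \(S=U_S\hat\Sigma(\hat V+\Delta V)\trans\), where \(U_S\) is within \(\epsSVD\) of \(\hat U_S=[\hat U_1;\hat U_2]\).
Thus \(A=(QU_S)\hat\Sigma(\hat V+\Delta V)\trans\).
The factor \(\hat\Sigma(\hat V+\Delta V)\trans\) is nonsingular, so~\eqref{eq:main} implies
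\[
    (1+\varepsilon_1)^{-1}U_S\trans U_S\preceq(QU_S)\trans(QU_S)\preceq U_S\trans U_S.
\]
Hence \(\norm{(QU_S)\trans(QU_S)-I}=O(\varepsilon_2)\).
Since \(\norm{QU_S-Q\hat U_S}\leq\epsSVD\), it remains to show that \(\norm{\hat U-Q\hat U_S}=O(n\uw)\).

For a column \(z\) of \(\hat U_2\), substitution gives \((\hat R+\Delta R)\hat y=z\) with \(\abs{\Delta R}\leq\gamma_n\abs{\hat R}\).
By~\eqref{eq:sandwich}, we have \(\norm{\hat R(:,j)}^2\leq1.08d_j^2\) and \(\norm{D_L\hat y}\leq\norm{\hat R\hat y}/\sqrt{0.8n\epsM}\).
Both \(\norm{\Delta R\,\hat y}\) and the norm of the rounding error in the product \(A_L\hat y\) are therefore at most
\[
    \gamma_n\sqrt{1.08n}\,\norm{D_L\hat y}\leq1.2\sqrt{\gamma_n}\,\norm{\hat R\hat y}.
\]
As \(\gamma_n\leq1/100\), it follows that \(\norm{\hat R\hat y}\leq2\norm{z}\).
Moreover, \(\norm{A_L\hat y-A_L\hat R^{-1}z}\leq\norm{\Delta R\,\hat y}\).
Combining the \(n\) columns and including the final rounding, we obtain \(\norm{\hat U-Q\hat U_S}=O(n\sqrt{\uh}+\sqrt n\,\uw)=O(n\uw)\).
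\end{proof}

\begin{remark} \label{remark:small}
The assumption on Line~\ref{line:svd} can always be met.
If \(S+\Delta S=U\Sigma V\trans\), then \(S=(U-\Delta S\,V\Sigma^{-1})\Sigma V\trans\).
Any normwise backward stable SVD algorithm therefore suffices when it is run with \(O(\log(n\kappa(A)/\uw))\) bits and its output is rounded to the working precision.
This is the only step whose precision may depend on \(\kappa(A)\).
It involves at most \(15n\) rows and no communication.
\end{remark}

\begin{remark} \label{remark:variants}
The proof has several further consequences.
\begin{enumerate}
    \item[(a)] We always have \(\norm{D_Lx}\leq\norm{Dx}\leq\kappa(B)\norm{Ax}\).
    Hence~\eqref{eq:main} also holds with \(\varepsilon_1=8n\epsM\kappa^2(B)\), and nothing is lost for the matrices treated in~\cite{CMS2026}.
    \item[(b)] Algorithm~\ref{alg:select} serves only to shorten the messages.
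    Suppose that each merge instead keeps the rows containing the \(2n\) largest entries, in absolute value, of each column.
    Then \(H\) has at most \(2n^2\) rows and contains the \(2n\) largest entries of each column of \(A\).
    The proof of~\eqref{eq:DL} applies with these rows as the marked rows, so~\eqref{eq:main} holds without the first assumption in~\eqref{eq:assump}.
    \item[(c)] The rows in \(L\) may instead be reduced by TSQR at the working precision.
    If \(\hat R\) is the exact triangular factor of \(A_L+\Delta A_L\), with \(\norm{\Delta A_L(:,j)}\leq\varepsilon d_j\), then~\eqref{eq:DL} gives \(\bigl|\norm{Sx}-\norm{Ax}\bigr|\leq10n\varepsilon\chi(A)\norm{Ax}\) for every \(x\).
    \item[(d)] Suppose that \([A,b]\) satisfies the assumptions of the theorem and is reduced to \(S\).
    Let \(x\) minimize \(\norm{Ax-b}\), and let \(x'\) minimize \(\norm{S[x';-1]}\).
    Subtracting the two normal equations and using~\eqref{eq:main} gives \(\norm{A(x'-x)}\leq\varepsilon_1\norm{Ax-b}\).
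    The reduction thus also applies to least squares problems with widely varying row weights.
\end{enumerate}
\end{remark}

\subsection{Correctness of the row selection in Algorithm~\ref{alg:select}}
\label{subsec:select}
The next theorem makes no assumption on the rank or the conditioning of the rows that Algorithm~\ref{alg:select} receives.

\begin{theorem} \label{thm:select}
Let \(A\) have full column rank, and assume that \(c_0n^8\uh\chi^2(A)\leq1\).
When applied to any set of at most \(28n\) rows of \(A\), Algorithm~\ref{alg:select} keeps at most \(14n\) rows and releases no critical row of \(A\).
\end{theorem}

We first show that the iteration makes all regularized leverage scores small while changing few weights substantially.

\begin{lemma} \label{lem:weights}
If \(c_0n^8\uh\leq1\), then the weights \(\hat w\) computed by Algorithm~\ref{alg:select} satisfy \(\ell_i(C,\hat w)\leq1/2\) for all \(i\), and at most \(4n\) of them are smaller than \(0.9\).
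\end{lemma}

\begin{proof}
If \(C\) has no columns, all weights equal \(1\) and there is nothing to prove.
Otherwise, for positive weights,
\[
    \ell_i(C,w)=w_i^2\,C(i,:)M(w)^{-1}C(i,:)\trans,\qquad M(w)=C[w]\trans C[w].
\]
Let \(\dist(w,w')=\max_i\abs{\ln(w_i/w_i')}\).
If \(\dist(w,w')=r\), then~\eqref{eq:weighted} gives
\begin{equation} \label{eq:Mw}
    e^{-2r}M(w')\preceq M(w)\preceq e^{2r}M(w').
\end{equation}
Hence \(\dist(\Psi(w),\Psi(w'))\leq(1-\theta)r\), and \(\Psi\) has a unique positive fixed point \(w^*\), whose entries are at most \(1\).
With \(\ell_i^*=\ell_i(C,w^*)\), the fixed point equation gives
\begin{equation} \label{eq:fixed}
    \ell_i^*=\tfrac14(w_i^*)^{-2\theta/(1-\theta)}\geq\tfrac14\quad\text{if }w_i^*<1,
    \qquad
    \ell_i^*\leq\tfrac14\quad\text{if }w_i^*=1.
\end{equation}
In particular, at most \(4n\) entries of \(w^*\) are smaller than \(1\).

\paragraph{Lower bound on the weights}
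Let \(g\) be the vector in~\eqref{eq:weighted} for \(w^*\), let \(\Lambda=9\sqrt n/\tau\), and define
\[
    I(t)=\{i:w_i^*\leq t\},\qquad J(t)=\{j:g_j\leq t/2\}.
\]
By~\eqref{eq:scaled}, the ten rows assigned to a column in \(J(t)\) belong to \(I(t)\).
Thus \(\abs{I(t)}\geq10\abs{J(t)}\) for every \(t>0\).

Fix \(t<1\), and take a thin QR factorization \(C[w^*]\diag(g)^{-1}=Q_*R_*\), so that \(\norm{R_*^{-1}}\leq1/\tau\).
The entries of \(Q_*R_*\) in rows \(I(t)\) and in columns outside \(J(\Lambda t)\) have absolute value at most \(2/\Lambda\).
The squared Frobenius distance from \(Q_*(I(t),:)\) to a matrix of rank at most \(\abs{J(\Lambda t)}\) is therefore at most \(4n\abs{I(t)}/(\Lambda\tau)^2=\frac4{81}\abs{I(t)}\).
The singular values of \(Q_*(I(t),:)\) are at most \(1\), so the Eckart--Young theorem and~\eqref{eq:fixed} yield
\[
    \tfrac14\abs{I(t)}\leq\sum_{i\in I(t)}\ell_i^*=\normF{Q_*(I(t),:)}^2
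    \leq\abs{J(\Lambda t)}+\tfrac4{81}\abs{I(t)}.
\]
Since \(\frac14-\frac4{81}>\frac15\), we obtain
\begin{equation} \label{eq:doubling}
    \abs{I(\Lambda t)}\geq10\abs{J(\Lambda t)}\geq2\abs{I(t)}\qquad\text{for all }t<1.
\end{equation}
Let \(\nu=\lfloor\log_2(8n)\rfloor\).
If some \(w_i^*\) were smaller than \(\Lambda^{-\nu}\), then \(\nu\) applications of~\eqref{eq:doubling} would produce at least \(2^\nu>4n\) weights smaller than \(1\).
This is impossible, so \(w_i^*\geq e^{-\Omega}\) for all \(i\).
As \(\Omega\geq8\), it follows from~\eqref{eq:fixed} that \(\ell_i^*\leq e^{0.13}/4\) for all \(i\).

\paragraph{Rounding errors}
For every positive \(w\), the matrix \(C[w]\diag(g)^{-1}\) has at most \(29n\) rows, entries bounded by \(1\) in absolute value, and smallest singular value at least \(\tau\).
Its entries are formed with relative errors \(O(\uh)\).
Householder QR and substitution have backward errors of norm \(O(n^3\uh)\) on this matrix~\cite[Theorems~19.4 and~8.5]{H2002}.
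Each \(\sqrt{\ell_i(C,w)}\), and hence each \(\Psi(w)_i\), is therefore computed with relative error \(O(n^3\uh/\tau)=O(n^3\tau)\).

Because \(\tau\leq c_0^{-1/2}n^{-4}\), the quantity \(n^3\tau\Omega\) tends to zero as \(c_0\to\infty\), uniformly in \(n\).
We fix \(c_0\geq2100^2\) so large that each computed step is within distance \(\theta/40\) of the exact step from the same point.
The starting point is within distance \(\Omega\) of \(w^*\), so
\[
    \dist(\hat w,w^*)\leq(1-\theta)^T\Omega+\tfrac1{40}\leq\tfrac1{20}.
\]
By~\eqref{eq:Mw}, \(\ell_i(C,\hat w)\leq e^{0.2}\ell_i^*<1/2\).
Finally, \(\hat w_i<0.9\) implies \(w_i^*<1\), which holds for at most \(4n\) indices.
\end{proof}

The regularization in~\eqref{eq:weighted} may be far larger than the smallest singular value of \(A\).
Small regularized scores therefore say nothing about \(P\) in general.
We show next that they do when \(\tau\chi(A)\) is small.

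We need the following theorem of Rump~\cite{R1999}.
If \(W\in\R^{k\times k}\) is nonsingular, \(E\geq0\), and \(\rho(\abs{W^{-1}}E)>0\), then \(W+\Delta W\) is singular for some real \(\Delta W\) with
\[
    \abs{\Delta W}\leq\frac{(3+2\sqrt2)k}{\rho(\abs{W^{-1}}E)}\,E.
\]
Take \(W=Y^{-1}\) and \(E=I\), and use continuity if \(Y\) is singular.
For every \(Y\in\R^{k\times k}\), this shows that
\begin{equation} \label{eq:rump}
    \rho(\abs{Y})\leq(3+2\sqrt2)k/\eta
\end{equation}
whenever \(I+\Xi Y\) is nonsingular for all real diagonal \(\Xi\) with \(\norm{\Xi}\leq\eta\).

\begin{lemma} \label{lem:certificate}
Let \(A\) have full column rank, with \(2100n^4\tau\chi(A)\leq1\).
Let \(\omega\in[0,1]^m\) satisfy \(\ell_i(A,\omega)\leq1/2\) for all \(i\).
Then \(s_i\geq\omega_i/2-1/5\) for all \(i\).
\end{lemma}

\begin{proof}
Write \(\chi=\chi(A)\) and \(g_j=\max_i\omega_i\abs{a_{ij}}\).
Fix \(i\), and let \([z;z']\) be the projection of \(e_i\) onto the orthogonal complement of the range of \(A[\omega]\).
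It has norm at most \(1\), and \(z_i\geq1/2\).
The vector \(y=\diag(\omega)z\) satisfies \(\norm{y}\leq1\) and \(A\trans y=-\tau\diag(g)z'\).
Entry \(i\) of the identity \(y=(I-P)y+(A\pinv)\trans A\trans y\) gives
\begin{equation} \label{eq:omega}
    \frac{\omega_i}2\leq s_i+\tau\sum_{l=1}^n\abs{(A\pinv)_{li}}\,g_l.
\end{equation}
Since \(\abs{(A\pinv)_{li}}\leq t_l\), it suffices to prove that \(\tau\sum_lt_lg_l\leq1/5\).

For each \(j\), choose \(i_j\) with \(g_j=\omega_{i_j}\abs{a_{i_jj}}\).
Let \(F\in\R^{m\times n}\) have columns \(a_{i_jj}e_{i_j}\), and put
\[
    Z=\abs{A\pinv F}\trans,\qquad b_j=\abs{a_{i_jj}}\,s_{i_j}.
\]
Multiplying~\eqref{eq:omega} for \(i=i_j\) by \(2\abs{a_{i_jj}}\), we obtain
\begin{equation} \label{eq:g}
    g\leq2b+2\tau Zg.
\end{equation}
The norm of \(Z\) may be arbitrarily large, so we control this inequality through a spectral radius.

\paragraph{Bound on a spectral radius}
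Define
\[
    K=\begin{bmatrix}I&A\\A\trans&0\end{bmatrix},\qquad
    Y=\begin{bmatrix}0&I\\F\trans&0\end{bmatrix}K^{-1}\begin{bmatrix}F&0\\0&I\end{bmatrix}
    =\begin{bmatrix}A\pinv F&-(A\trans A)^{-1}\\F\trans(I-P)F&(A\pinv F)\trans\end{bmatrix}.
\]
Let \(\Xi=\diag(\Xi_1,\Xi_2)\) be real and diagonal, with \(n\times n\) blocks and \(\norm{\Xi}\leq1/\chi\).
Add \(tF\Xi_1\) and \(t\Xi_2F\trans\) to the off-diagonal blocks of \(K\).
The matrix determinant lemma gives
\[
    q(t):=\det(I+t\Xi Y)
    =\frac{\det\bigl((A+tF\Xi_2)\trans(A+tF\Xi_1)\bigr)}{\det(A\trans A)}.
\]
This polynomial has degree at most \(2n\), and \(q(0)=1\).
Since \(\abs{F}\leq\abs{A}\), the Cauchy--Binet formula, the Cauchy--Schwarz inequality, and~\eqref{eq:chi} imply \(\abs{q}\leq4\) on \([-1,1]\).
Bernstein's inequality gives \(\abs{q'(t)}\leq8n/\sqrt{1-t^2}\).
Hence \(\abs{q(t)-1}\leq8n\arcsin\abs{t}<1\) for \(\abs{t}\leq1/(9n)\).
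We may therefore apply~\eqref{eq:rump} with \(k=2n\) and \(\eta=1/(9n\chi)\), which yields
\[
    \varrho:=\rho(\abs{Y})\leq105n^2\chi
    \qquad\text{and}\qquad
    \tau\varrho\leq\frac1{20n^2}.
\]

\paragraph{Bound on the column maxima}
The diagonal blocks of \(\abs{Y}\) are \(Z\trans\) and \(Z\).
Moreover, \(\abs{Y}_{j,n+j}=t_j^2\) and \(\abs{Y}_{n+l,l}=b_l^2\).
Consider the closed walks in \(\abs{Y}\) that step from \(j\) to \(n+j\), take \(k\) steps within the second block to \(n+l\), step to \(l\), and take \(k\) steps within the first block back to \(j\).
Their total weight is
\[
    t_j^2\bigl((Z^k)_{jl}\bigr)^2b_l^2\leq\bigl(\abs{Y}^{2k+2}\bigr)_{jj}\leq\varrho^{2k+2},
\]
because a diagonal entry of a nonnegative matrix is at most its spectral radius.
Thus \(t_j(Z^kb)_j\leq n\varrho^{k+1}\) for every \(k\geq0\).
Also \(2\tau\rho(Z)\leq2\tau\varrho\leq1/10\), so~\eqref{eq:g} can be iterated to give
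\[
    t_jg_j\leq2\sum_{k\geq0}(2\tau)^k\,t_j(Z^kb)_j\leq\frac{2n\varrho}{1-2\tau\varrho}\leq4n\varrho.
\]
Therefore \(\tau\sum_jt_jg_j\leq4n^2\tau\varrho\leq1/5\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
The rows in \(I_0\) and the assigned rows number at most \(10n\) in total.
By Lemma~\ref{lem:weights}, at most \(4n\) further rows are kept.

Set \(\omega_i=2^{-\alpha_i}\hat w_i\) for the rows that appear in \(C\), and \(\omega_i=0\) for all other rows of \(A\).
The rows that appear in \(C\) vanish in the columns \(J_0\).
Hence \(A[\omega]\) and \(C[\hat w]\) differ only by a column scaling and by zero rows and columns.
By Lemma~\ref{lem:weights}, \(\ell_i(A,\omega)\leq1/2\) for all \(i\).
Since \(c_0\geq2100^2\), Lemma~\ref{lem:certificate} applies.
A released row has \(\alpha_i=0\) and \(\hat w_i\geq0.9\), so it satisfies \(s_i\geq0.45-0.2=1/4\).
\end{proof}

\subsection{Entrywise backward error without a condition number assumption}
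\label{subsec:backward}
Cheung and Cucker~\cite{CC2015} showed that random perturbations control the componentwise condition numbers of determinants, inverses, and linear systems.
We prove a bound of this kind for \(\chi\), with no dependence on \(m\).
Let \(\xi_{ij}\) be independent and uniform on \([-1,1]\), and define \(\tilde A\) by
\[
    \tilde a_{ij}=a_{ij}(1+\uw\,\xi_{ij}/2).
\]
Let \(\hat A\) be its evaluation at precision \(\uh\), so that \(\abs{\hat A-\tilde A}\leq O(\uh)\abs{\tilde A}\).
Forming \(\hat A\) requires no communication.

\begin{theorem} \label{thm:backward}
There is an absolute constant \(c_1>0\) with the following property.
Let \(A\in\R^{m\times n}\) have a zero pattern that allows full column rank, let \(0<\delta<1\), and assume that
\[
    \uh\leq\frac{c_1\delta^2\uw^3}{mn^{14}}.
\]
Then \(\abs{\hat A-A}\leq\uw\abs{A}\).
With probability at least \(1-\delta\), we have \(\chi(\hat A)=O(n^{7/2}/(\delta\uw))\), and Algorithm~\ref{alg:main} applied to \(\hat A\) with \(\epsM=\gamma_{m+1}\) computes a matrix \(S\) with at most \(15n\) rows such that
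\[
    \hat A\trans\hat A\preceq S\trans S\preceq(1+\uw)\hat A\trans\hat A.
\]
\end{theorem}

\begin{proof}
The bound on \(\abs{\hat A-A}\) is immediate.
The matrix \(\tilde A\) has full column rank almost surely.
In this proof, \(P\), \(s_i\), and \(t_j\) refer to \(\tilde A\).
We write \(\tilde a_j\) for its columns and \(f_j=\tilde A\pinv(j,:)\trans/t_j\), which are unit vectors.

\paragraph{Probabilistic estimates}
For \(j,l\leq n\), possibly equal, let \(\Pi^{jl}\) be the projector onto the orthogonal complement of the columns other than \(j\) and \(l\).
Condition on all columns except column \(j\).
Then \(q=\norm{\Pi^{jl}\tilde a_j}^2\) is a polynomial of degree at most two in the \(\xi_{ij}\), and
\[
    \mathbb Eq\geq\frac{\uw^2}{12}\sum_ia_{ij}^2\Pi^{jl}_{ii}.
\]
The Carbery--Wright inequality~\cite{CW2001} states that \(\mathbb P(\abs{q}\leq\varepsilon\,\mathbb E\abs{q})=O(\sqrt\varepsilon)\) for every nonzero polynomial of degree at most two, under the uniform distribution on a convex body of any dimension.
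By a union bound over the \(n^2\) pairs, with probability at least \(1-\delta\),
\begin{equation} \label{eq:event}
    \sum_i\tilde a_{ij}^2\Pi^{jl}_{ii}\leq\lambda^2\norm{\Pi^{jl}\tilde a_j}^2
    \qquad\text{for all }j,l,
\end{equation}
where \(\lambda\geq1\) is a constant multiple of \(n^2/(\delta\uw)\).
We assume~\eqref{eq:event} from now on.

The projector \(\Pi^{jl}\) is the sum of \(I-P\) and the projector onto the span of \(f_j\) and \(f_l\).
For \(l=j\), the inequality~\eqref{eq:event} reads \(t_j^2\sum_i\tilde a_{ij}^2(s_i^2+f_j(i)^2)\leq\lambda^2\).
For \(l\neq j\), write \(f_l=f_j\cos\varphi+h\sin\varphi\), where \(h\) is a unit vector orthogonal to \(f_j\) and \(\sin\varphi>0\).
The relations \(f_j\trans\tilde a_j=1/t_j\) and \(f_l\trans\tilde a_j=0\) give \(\norm{\Pi^{jl}\tilde a_j}=1/(t_j\sin\varphi)\).
Since \(h(i)^2\leq\Pi^{jl}_{ii}\), we obtain \(t_j^2\sin^2\varphi\sum_i\tilde a_{ij}^2h(i)^2\leq\lambda^2\).
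By the triangle inequality, for all \(j\) and \(l\),
\begin{equation} \label{eq:regular}
    t_j^2\sum_i\tilde a_{ij}^2s_i^2\leq\lambda^2
    \qquad\text{and}\qquad
    t_j^2\sum_i\tilde a_{ij}^2f_l(i)^2\leq4\lambda^2.
\end{equation}

\paragraph{Perturbation of the volume}
Let \(\mu=25n^{3/2}\lambda\), \(\abs{\Delta}\leq\abs{\tilde A}/\mu\), and \(D_t=\diag(t_j)\).
Then
\[
    (\tilde A+\Delta)D_t=\tilde AD_t(I+Z)+N,\qquad
    Z_{lj}=t_jf_l\trans\Delta(:,j),\qquad
    N=(I-P)\Delta D_t.
\]
By~\eqref{eq:regular}, the part of \(t_j\Delta(:,j)\) in the rows with \(s_i^2\geq1/2\) has norm at most \(\sqrt2\lambda/\mu\).
There are fewer than \(2n\) other rows.
By~\eqref{eq:regular} and the Cauchy--Schwarz inequality, they contribute at most \(2\sqrt{2n}\,\lambda/\mu\) to \(\abs{Z_{lj}}\) and at most \(\sqrt{2n}\,\lambda/\mu\) to \(\norm{N(:,j)}\).
Hence both \(\abs{Z_{lj}}\) and \(\norm{N(:,j)}\) are at most \(5\sqrt n\,\lambda/\mu=1/(5n)\).

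Let \(R_0\) be the triangular factor of \(\tilde AD_t\).
The rows of \((\tilde AD_t)\pinv\) are unit vectors, so \(\norm{R_0^{-1}}\leq\sqrt n\).
Since \(\normF{Z}\leq1/5\), the matrix \(N'=N(I+Z)^{-1}R_0^{-1}\) satisfies \(\normF{N'}\leq1/4\).
As \(N\trans\tilde A=0\),
\[
    \frac{\vol(\tilde A+\Delta)}{\vol(\tilde A)}=\det(I+Z)\,\det\bigl(I+(N')\trans N'\bigr)^{1/2}.
\]
We have \(\abs{\ln\det(I+Z)}\leq\abs{\tr Z}+\normF{Z}^2\leq0.24\), and the last factor lies between \(1\) and \(e^{1/32}\).
The ratio therefore lies between \(1/\sqrt2\) and \(\sqrt2\).

For small \(c_1\), we have \(\abs{\hat A-\tilde A}\leq\abs{\tilde A}/(3\mu)\).
Every matrix within \(\abs{\hat A}/(2\mu)\) of \(\hat A\), including \(\hat A\) itself, is then within \(\abs{\tilde A}/\mu\) of \(\tilde A\).
Thus \(\hat A\) has full column rank and \(\chi(\hat A)\leq2\mu=O(n^{7/2}/(\delta\uw))\).
For small \(c_1\), the assumption on \(\uh\) now implies~\eqref{eq:assump} and \(\varepsilon_1\leq\uw\).
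Theorem~\ref{thm:main} completes the proof.
\end{proof}

\subsection{Limitations of Gram matrices and triangular factors}
\label{subsec:lower}
Suppose that a process compresses its rows \(A_1\) without knowing the remaining rows \(A_2\).
If the message is a Gram matrix or a triangular factor, then rounding the message alone can destroy the smallest singular value, even when all other operations are exact.

\begin{theorem} \label{thm:lower}
There is a matrix \(A_1\in\R^{3\times9}\) such that \(\chi(A)\) is bounded over all \(A=[A_1;A_2]\) with \(A_2\) nonsingular and diagonal, and such that the following holds.
Let \(R\in\R^{9\times9}\) satisfy \(R\trans R=A_1\trans A_1\) and be triangular after a permutation of its columns.
For every \(\eta>0\) and \(K>0\), there are a matrix \(\hat R\) with \(\abs{\hat R-R}\leq\eta\abs{R}\) and a nonsingular diagonal \(A_2\) such that
\[
    \sigma_9([\hat R;A_2])>K\sigma_9(A+\Delta A)
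    \qquad\text{whenever }\abs{\Delta A}\leq\abs{A}.
\]
The same inequality holds for a suitable \(A_2\) if \(\hat R\trans\hat R\) is \(A_1\trans A_1\) with its diagonal multiplied by \(1+\eta\).
\end{theorem}

\begin{proof}
Divide the columns into three groups \(J_1\), \(J_2\), \(J_3\) of three columns each.
Let the columns of \(A_1\) in \(J_k\) be zero in row \(k\) and nonzero in the other two rows.
Choose the nonzero entries generically, so that a square submatrix is singular only if its zero pattern forces this.
Remark~\ref{remark:chi}(c), with \(C=[A_1;I]\), bounds \(\chi(A)\) independently of \(A_2\).

We have \(R=QA_1\), where \(Q\in\R^{9\times3}\) has orthonormal columns.
Suppose that the zero pattern of every \(R(:,J_k)\) forces its rank to be less than \(3\).
Its columns are pairwise independent, so by Hall's theorem it has only two nonzero rows.
Then \(Q\) maps each coordinate plane of \(\R^3\) onto a coordinate plane of \(\R^9\).
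Taking intersections, we see that \(Q\) maps coordinate axes onto coordinate axes.
Every column of \(R\) then has two nonzero entries, which is impossible for a permuted triangular matrix.

Hence, for some \(k\), there is a matrix \(\hat R\) with \(\abs{\hat R-R}\leq\eta\abs{R}\) such that \(\hat R(:,J_k)\) has rank \(3\).
In the case of the Gram matrix, \(\hat R\) has full column rank and any \(k\) will do.
Let the diagonal of \(A_2\) equal \(\zeta>0\) on \(J_k\) and \(1\) elsewhere.
The matrix \([\hat R;A_2]\) has full column rank even at \(\zeta=0\), so its smallest singular value stays bounded away from zero as \(\zeta\to0\).
On the other hand, every matrix with the zero pattern of \(A_1\) has a null vector supported on \(J_k\).
Therefore \(\sigma_9(A+\Delta A)\leq2\zeta\), and it suffices to take \(\zeta\) small.
\end{proof}

\section{Arithmetic and communication costs}
\label{sec:cost}
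Assume~\eqref{eq:assump}, and let each process hold at most \(m_p=\lceil m/p\rceil\) rows.
The only communication in Algorithm~\ref{alg:main} is the all-reduce in Line~\ref{line:global}.
On a binary tree it has \(O(\log p)\) messages along the critical path.
Each message contains at most \(15n(n+1)\) numbers, including the row indices.
These counts agree with those of TSQR~\cite{DGHL2012} up to constant factors.

One call of Algorithm~\ref{alg:select} needs \(O(n^3)\) operations on integer exponents, followed by \(T\) steps of \(O(n^3+n\log\Omega)\) operations each.
Since \(\Omega=O(\log^2(1/\uh))\), a call costs \(O(n^3\log^3(1/\uh))\) operations.
Line~\ref{line:mark} takes \(O(m_pn)\) comparisons by linear-time selection, and it marks at most \(\min\{m_p,2n^2\}\) rows.
Along the critical path, Lines~\ref{line:mark}--\ref{line:chol} therefore take
\[
    m_pn^2+O(m_pn)+O\Bigl(\bigl(\min\{m_p,n^2\}+n\log(2p)\bigr)\,n^2\log^3(1/\uh)\Bigr)
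\]
operations.
The first term is the cost of the local Gram matrix, and the last term stops growing once \(m_p\geq n^2\).
Line~\ref{line:U} adds \(2m_pn^2+O(n^3)\) operations.
None of these counts depends on \(\kappa(A)\) or on the magnitudes of the entries.
By comparison, accumulating \(A\trans A\) exactly requires registers, and hence messages, whose length grows with the exponent range.

\section{Conclusions}
\label{sec:conclusions}
Keeping at most \(14n\) rows out of a higher precision Gram matrix replaces \(\kappa(B)\) by the entrywise condition number \(\chi(A)\), under the precision assumption~\eqref{eq:assump}.
The reduction still has one synchronization and messages of \(O(n^2)\) numbers.
With a random perturbation and three times the working precision, plus \(O(\log(m/\delta))\) bits, it is entrywise stable in the mixed sense with probability at least \(1-\delta\).
This holds for every matrix whose zero pattern allows full column rank.

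The results are theoretical, and we report no experiments.
The constants and the powers of \(n\) in the analysis of Algorithm~\ref{alg:select} are large and have not been optimized.
The variant in Remark~\ref{remark:variants}(b) avoids them at the price of messages of \(O(n^3)\) numbers, and it is the natural one to implement first.

\end{document}
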